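\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newcommand{\Rc}{R_{\rm crit}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sect}[1]{\begin{center}{\large\bf #1}\end{center}}

\begin{document}

\begin{center}
{\large\bf The Critical Rate in Hypothesis Testing with Information
Constraints: Arbitrary Finite Alphabets}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\begin{quotation}\small
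A statistician sees one component of a sample of pairs. A helper sees
the other and sends a message of limited rate. The critical rate is the
least rate at which the error exponent is as good as with the whole
sample. Burnashev found it for certain pairs of binary symmetric
channels. We give a multi-letter formula for it, valid for any two
positive distributions on finite alphabets, and a new single-letter
lower bound. They yield the exact value for all pairs of binary sources,
symmetric or not, for $q$-ary symmetric channels, for alternatives
obtained from the null hypothesis by reversible noise with nonnegative
spectrum, and for all products of such pairs. In Burnashev's case we
also show that a dialogue cannot lower the critical rate.
\end{quotation}}

\sect{\S\;1. Introduction and main results}

{\bf 1. Statement of the problem}.
Let $P$ and $Q$ be strictly positive distributions on a product
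$\cX\times\cY$ of finite sets. The pairs $(X_i,Y_i)$, $i=1,\ldots,n$, are
independent. Their common law is $P$ under the hypothesis $H_0$ and $Q$
under the hypothesis $H_1$. A helper sees the block
$\bX=(X_1,\ldots,X_n)$ and sends a message $M=f(\bX)$ with at most
$2^{Rn}$ possible values. A statistician sees $M$ and the block $\bY$ and
names one of the hypotheses. Let $\alpha_n$ and $\beta_n$ be the error
probabilities under $H_0$ and $H_1$. Denote by $e(R)$ the supremum of
$\liminf n^{-1}\log(1/\beta_n)$ over all sequences of such schemes with
$\alpha_n\to0$. This is the problem of Ahlswede and Csisz\'ar \cite{AC}.

Logarithms are binary. Expectations, entropies and mutual informations
are computed under $H_0$. We write $h(p)$ for the binary entropy and
$D(\cdot\|\cdot)$ for the divergence, identifying a number $p$ with the
law $(p,1-p)$. Bold letters denote blocks. A distribution or channel with
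bold arguments is its memoryless extension.

{\bf 2. Critical rate and earlier results}.
By Stein's lemma, $e(R)\le D(P\|Q)$. The {\it critical rate} is
$$
\Rc=\Rc(P,Q)=\inf\{R>0:\ e(R)=D(P\|Q)\}.
$$
Suppose that $X$ is a uniform bit and $Y$ is the output of the binary
symmetric channel BSC$(p_0)$ under $H_0$ and of BSC$(p_1)$ under $H_1$.
Continuing \cite{BAH}, Burnashev \cite[Theorem 1]{Bur} proved that
\begin{equation}\label{bur}
\Rc=h(p_0),\qquad 0<p_1\le p_1^*(p_0)<p_0\le1/2,
\end{equation}
for a certain threshold $p_1^*(p_0)$. He announced without proof that
\eqref{bur} holds for all $p_1<p_0$.

{\it Remark} 1. In \cite{Bur} the error probabilities are maximized over
the input block, and results are also stated for
$r_{\rm crit}=1-\Rc$. A maximum is at least an average, so all our lower
bounds for $\Rc$ hold in that setting too.

For general pairs the basic bounds are
\begin{equation}\label{known}
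H(X|Y)\le\Rc\le H(X|Y)+D(P\|Q).
\end{equation}
The upper bound comes from the random binning scheme of Shimokawa, Han
and Amari \cite{SHA}. The lower bound is due to Wen and Gohari
\cite[Theorem 6]{WG} and holds for the pairs called regular below. In
particular, it confirms Burnashev's announcement. Wen and Gohari note
that their method gives larger values in some cases. The later general
converse in \cite[Theorem 5]{WW} gives no more than $H(X|Y)$ for $\Rc$.
The upper bound was refined by Kochman and Wang \cite{KW}. Watanabe
\cite{Wat} lowered it for two parallel binary symmetric channels, without
a matching converse. The whole function $e(R)$ is known in testing
against independence \cite{AC}, against conditional independence
\cite{RW}, and against dependence \cite{WW}.

Our aim is to find where in the interval \eqref{known} the critical rate
lies.

{\bf 3. Three classes of pairs}.
By Sinkhorn's theorem \cite{Sin}, there is a unique distribution
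$\bar Q(x,y)=a(x)b(y)Q(x,y)$ with the same marginals as $P$. Replacing
$Q$ by $\bar Q$ does not change $\Rc$ (see Appendix). So, unless stated
otherwise, {\it $P$ and $Q$ have the same marginals}, $\pi$ on $\cX$ and
$\nu$ on $\cY$. Put
$$
W(y|x)=\frac{P(x,y)}{\pi(x)},\quad V(y|x)=\frac{Q(x,y)}{\pi(x)},\quad
\ell(x,y)=\log\frac{P(x,y)}{Q(x,y)},\quad D=D(P\|Q).
$$
Following \cite{Wat}, call letters $x,x'$ equivalent if
$\ell(x,y)-\ell(x',y)$ does not depend on $y$. Let $T=t(X)$ be the
equivalence class of $X$. The pair $(P,Q)$ is {\it regular} if every
class is a single letter, so that $T=X$.

A real matrix $K$ on $\cY\times\cY$ is a {\it smoothing kernel} if

(K1) its rows sum to $1$, and the matrix $\nu(y)K(y,y')$ is symmetric and
nonnegative definite;

(K2) its entries are nonnegative.

\noindent
Thus $K$ is the transition matrix of a reversible Markov chain with
stationary law $\nu$ and no negative eigenvalues. Examples are the
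identity matrix $I$, the matrix $K_0(y,y')=\nu(y')$, and the transition
matrices of any continuous-time chain reversible with respect to $\nu$.
We write $PK$ for the matrix product $\sum_yP(x,y)K(y,y')$. The pair
$(P,Q)$ is called

{\it sharpened}, if $Q(x,y)=a(x)b(y)P(x,y)^\lambda$ for some $\lambda>1$
and some functions $a,b$;

{\it smoothed}, if $Q=PK$ for some smoothing kernel $K$;

{\it reversed}, if for all $x,x'\in\cX$
\begin{equation}\label{defc}
c(x,x'):=\sum_y\,[W(y|x)-W(y|x')]\log\frac{V(y|x)}{V(y|x')}\le0.
\end{equation}

{\bf 4. Main results}.
Let $\bX,\bY,\bT$ have length $k$. Let $U$ be a finite-valued random
variable obtained from $\bX$ through an arbitrary channel, the same under
both hypotheses. Write $Q(\by|u)=\sum_{\bx}P(\bx|u)V(\by|\bx)$ and define
\begin{equation}\label{defG}
\Gamma=\Gamma(P,Q)=\sup_{k\ge1}\,\sup_U\ \frac1k\left\{
\E\log\frac{\nu(\bY)}{Q(\bY|U)}-I(U;\bX|\bT,\bY)\right\}.
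\end{equation}
For regular pairs the second term in braces vanishes.

\medskip
T h e o r e m \,1. {\it For every pair $(P,Q)$,
\begin{equation}\label{main}
\Rc=H(T|Y)+D-\Gamma .
\end{equation}
If $Q=Q'K$, where $Q'$ is a strictly positive distribution and $K$ is a
smoothing kernel, then $0\le\Gamma\le D(P\|Q')$, that is,}
\begin{equation}\label{single}
H(T|Y)+D-D(P\|Q')\le\Rc\le H(T|Y)+D.
\end{equation}

The choice $K=I$, $Q'=Q$ gives the bound of Wen and Gohari. Now take
$K=(1-\eps)I+\eps K_0$ and $Q'=(Q-\eps\pi\nu)/(1-\eps)$, and differentiate
$D(P\|Q')$ at $\eps=0$. We find that $\Rc>H(T|Y)$ on the open set of
pairs with $\E[\pi(X)\nu(Y)/Q(X,Y)]<1$.

The quantity $\Gamma$ is a multi-letter one, and we do not evaluate it
for every pair. We do so for the three classes and their products. A
product of pairs $(P_j,Q_j)$ is the pair
$(\prod_jP_j,\prod_jQ_j)$ on the product alphabets.

\medskip
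T h e o r e m \,2. {\it The critical rate equals
\begin{equation}\label{table}
\Rc=\begin{cases}
H(T|Y) & \text{for a sharpened pair},\\
H(T|Y)+D & \text{for a smoothed pair},\\
H(T) & \text{for a reversed pair}.
\end{cases}
\end{equation}
For a product of finitely many pairs, each belonging to one of these
classes, $\Rc$ is the sum of the critical rates of the factors.}

\medskip
For a single regular pair, the first line of \eqref{table} is within
reach of \cite{SHA,WG}. The main new points are the converses for the
other two lines and for products. For two natural families the three
classes cover all cases.

\medskip
C o r o l l a r y \,1. {\it Let $\cX=\cY=\{0,1\}$, and let $P,Q$ be
positive distributions with arbitrary, possibly different, marginals. Put
$\theta_P=\log\frac{P(0,0)P(1,1)}{P(0,1)P(1,0)}$ and define $\theta_Q$
likewise. If $\theta_P=\theta_Q$, then $\Rc=0$. Otherwise}
$$
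\Rc=\begin{cases}
H(X|Y), & \theta_P\theta_Q>0,\ |\theta_Q|>|\theta_P|,\\
H(X|Y)+D(P\|\bar Q), & \theta_P\theta_Q>0,\ |\theta_Q|<|\theta_P|,\\
H(X), & \theta_P\theta_Q\le0.
\end{cases}
$$

C o r o l l a r y \,2. {\it Let $X$ be uniform on $q\ge2$ letters. Let
$W,V$ be $q$-ary symmetric channels with error probabilities
$p_0\ne p_1$ in $(0,1)$, and put $\rho_j=1-qp_j/(q-1)$. Then}
$$
\Rc=\begin{cases}
h(p_0)+p_0\log(q-1), & \rho_0\rho_1>0,\ |\rho_1|>|\rho_0|,\\
h(p_0)+p_0\log(q-1)+D(p_0\|p_1), & \rho_0\rho_1>0,\ |\rho_1|<|\rho_0|,\\
\log q, & \rho_0\rho_1\le0.
\end{cases}
$$

For $q=2$ this contains \eqref{bur}. By Remark 1 it also shows that both
bounds of \cite[Proposition 2]{Bur} are exact. Theorem 2 settles
Watanabe's example as well. There two parallel binary symmetric channels
have crossover probabilities $(p,p')$ under $H_0$ and $(p',p)$ under
$H_1$. For $p'<p<1/2$ we get $\Rc=h(p)+h(p')+D(p'\|p)$, which is the rate
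achieved in \cite{Wat}.

The reversed class is exactly the set of regular pairs that allow no
compression. The smoothed class is close to the set on which the upper
bound in \eqref{known} is attained.

\medskip
T h e o r e m \,3. {\it Let the pair $(P,Q)$ be regular.

{\rm a)} $\Rc=H(X)$ if and only if the pair is reversed.

{\rm b)} If $\Rc=H(X|Y)+D$, then $Q=PK$ for a matrix $K$ that satisfies
{\rm (K1)} and has all eigenvalues in $[0,1]$. In particular, if
$|\cY|=2$, then $\Rc=H(X|Y)+D$ if and only if $Q=\rho P+(1-\rho)\pi\nu$
for some $\rho\in[0,1]$.}

\medskip
Finally, we strengthen \eqref{bur} for the binary symmetric channel
itself. In a {\it dialogue} the two parties send any finite number of
messages in turn. Each message is a function of the sender's block and of
the earlier messages, and there are at most $2^{Rn}$ possible
transcripts. Let $\Rc^{\rm dial}$ be the critical rate when dialogues are
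allowed.

\medskip
T h e o r e m \,4. {\it For {\rm BSC}$(p_0)$ against {\rm BSC}$(p_1)$ with
uniform input and $p_0\ne p_1$, we have $\Rc^{\rm dial}\ge h(p_0)$.
Hence}
$$
\Rc^{\rm dial}=\Rc=h(p_0),\qquad 0<p_1<p_0\le1/2 .
$$

For $p_0<p_1<1/2$ we do not know whether a dialogue helps.

{\it Remark} 2. For a regular pair, \eqref{main} can be written as
$$
H(X)-\Rc=\sup_{k,U}\frac1k\,\E\log\frac{V(\bY|\bX)}{Q(\bY|U)} .
$$
The right-hand side has the form of a multi-letter rate for a stochastic
decoder that uses the likelihood $V$ on the channel $W$. This gives a
connection with mismatched decoding, about which Watanabe asked in
\cite{Wat}. Molina and Guill\'en i F\`abregas \cite{MG} obtained a
multi-letter formula for the capacity of such a decoder and evaluated it
in a special case. Condition \eqref{defc} is the Csisz\'ar--Narayan
condition for zero mismatch capacity \cite{CN}. We use no results of
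these two papers.

Upper bounds for $\Rc$ are proved in \S\,2, and formula \eqref{main} in
\S\,3. In \S\,4 we bound $\Gamma$ and finish the proofs of Theorems 1
and 2. Theorem 3 is proved in \S\,5, and Theorem 4 in \S\,6. Auxiliary
facts and the derivation of the corollaries are in the Appendix.

\sect{\S\;2. Upper bounds for $\Rc$}

The schemes of this section are variants of those in \cite{SHA,Wat}. For
$k$ and $U$ as in \eqref{defG}, define the loss of divergence
\begin{equation}\label{defL}
L(U)=kD-D(P_{U\bY}\|Q_{U\bY})
=\E\log\frac{P(\bX|U,\bY)}{Q(\bX|U,\bY)}\ge0 .
\end{equation}

We use the standard facts on types and typical blocks \cite{CK}. Below,
``typical'' refers to $H_0$ and to tolerances of order $\eps$. The letter
$\eta$ denotes quantities that tend to $0$ with $\eps$. Two simple
observations will be needed. First, by the definition of $T$,
\begin{equation}\label{split}
\ell(x,y)=\ell_1(t(x),y)+\ell_2(x)
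\end{equation}
for some functions $\ell_1,\ell_2$. Second,
\begin{equation}\label{cm}
Q\Big\{\sum_{i=1}^n\ell(X_i,Y_i)\ge n(D-\eta)\Big\}\le2^{-n(D-\eta)} .
\end{equation}

P r o p o s i t i o n \,1. {\it For all $k$ and $U$,}
\begin{equation}\label{ach}
k\Rc\le I(U;\bX)+H(\bT|U,\bY)+L(U).
\end{equation}

{\sl Proof}. Treating $k$ letters as one, we may assume that $k=1$. Fix
$\delta>0$. By the covering lemma there is a list of
$2^{n(I(U;X)+\delta)}$ blocks $\bu$ such that, with probability tending
to $1$, the block $\bX$ is jointly typical with one of them. Assign to
each block $\bt$ an independent uniform label from a set of size
$2^{n(H(T|U,Y)+L(U)+\delta)}$.

The helper sends the number of a block $\bu$ jointly typical with $\bX$,
and the label of $\bT$. If there is no such $\bu$, he orders the
rejection of $H_0$. The statistician accepts $H_0$ if some $\bt$ with the
received label makes $(\bu,\bt,\bY)$ typical. The true block $\bT$
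qualifies with probability tending to $1$ under $H_0$, so
$\alpha_n\to0$ for every labelling.

Under $H_1$ an error can occur in two ways. The first is that
$(\bu,\bT,\bY)$ is typical. Since $\bX$ is typical too, \eqref{split} and
\eqref{cm} bound the probability of this by $2^{-n(D-\eta)}$.

The second is that $(\bu,\bY)$ is typical and a block $\bt\ne\bT$
qualifies. Given $\bX$, and hence $\bu$, the triple $(\bu,\bX,\bY)$ has
type $\tilde P$ with probability at most
$2^{-nD(\tilde P\|\tilde P_{UX}V)}$. Here $\tilde P_{UX}$ and
$\tilde P_{UY}$ are close to $P_{UX}$ and $P_{UY}$. By data processing
and continuity (recall that $V>0$), the divergence in the exponent is at
least $D(P_{UY}\|Q_{UY})-\eta$. There are polynomially many types. At
most $2^{n(H(T|U,Y)+\eta)}$ blocks $\bt$ are typical with $(\bu,\bY)$.
So, averaged over the labels, the second event has probability at most
$$
2^{-n(D(P_{UY}\|Q_{UY})-\eta)}\,2^{-n(L(U)+\delta-\eta)}\le2^{-n(D-2\eta)} .
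$$
Some labelling does as well as the average. Let $\eps\to0$ and then
$\delta\to0$. $\qquad\Box$

\medskip
P r o p o s i t i o n \,2. {\it {\rm a)} Always $\Rc\le H(T)$.
{\rm b)} For a sharpened pair, $\Rc\le H(T|Y)$.
{\rm c)} The critical rate of a product is at most the sum of the
critical rates of the factors.}

{\sl Proof}. a) The helper sends $\bT$ if $\bX$ is typical, and otherwise
orders rejection. The statistician accepts if $(\bT,\bY)$ is typical.
Apply \eqref{split} and \eqref{cm}.

b) Here two letters are equivalent exactly when their rows of $W$
coincide. Hence $W(y|x)=P(t(x)|y)\nu(y)/P(t(x))$, and for some functions
$a_1,b_1$
\begin{equation}\label{sharp}
\ell(x,y)=-(\lambda-1)\log P(t(x)|y)+a_1(x)+b_1(y).
\end{equation}
Put $H=H(T|Y)$, and label the blocks $\bt$ at random with
$2^{n(H+\delta)}$ labels. The helper sends the label of $\bT$ if $\bX$ is
typical, and otherwise orders rejection. The statistician accepts if
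$\bY$ is typical and {\it every} $\bt$ with the received label satisfies
$P(\bt|\bY)\le2^{-n(H-\eps)}$.

Under $H_0$ the true block satisfies this inequality with probability
tending to $1$. Fewer than $2^{n(H-\eps)}$ blocks violate it. So
$\alpha_n\to0$ on average over the labels, and hence for some labellings.
For any labelling, acceptance implies that $\bT$ satisfies the
inequality. By \eqref{sharp}, $\sum_i\ell(X_i,Y_i)\ge n(D-\eta)$ in that
case, and \eqref{cm} applies.

c) Run one scheme for each factor and accept $H_0$ if all of them accept.
The rates and the exponents add. $\qquad\Box$

\sect{\S\;3. General formula for $\Rc$}

We show that a message which loses almost no divergence allows the
statistician to recover almost all of $\bT$. The argument compares
posterior laws of one letter at a time. For a distribution $s$ on
$\cX\times\cY$ and a distribution $\mu$ on $\cX$, put
$$
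V_\mu(x|y)=\frac{\mu(x)V(y|x)}{\sum_{x'}\mu(x')V(y|x')},\qquad
d(s,\mu)=\sum_{x,y}s(x,y)\log\frac{s(x|y)}{V_\mu(x|y)}\in[0,\infty].
$$

L e m m a \,1. {\it Let $\Phi$ be a continuous function on a closed set
$\cS$ of distributions on $\cX\times\cY$. Suppose that $\Phi(s)\le0$ for
every $s\in\cS$ of the form $f(x)g(y)Q(x,y)$ with $f,g\ge0$. Then for
each $\eps>0$ there is $C_\eps<\infty$ such that}
$$
\Phi(s)\le\eps+C_\eps\,d(s,\mu)\qquad\text{for all }s\in\cS
\text{ and all }\mu.
$$

{\sl Proof}. Since $V>0$, the function $V_\mu$ is continuous in $\mu$.
Hence $d$ is lower semicontinuous. If $d(s,\mu)=0$, then
$s(x,y)=s(y)V_\mu(x|y)$ has the form $f(x)g(y)Q(x,y)$. So $d$ is
positive, and therefore bounded away from zero, on the compact set
$\{(s,\mu):\Phi(s)\ge\eps\}$. It remains to note that $\Phi$ is bounded.
$\qquad\Box$

\medskip
In the next proof we reveal a small random set of coordinates, a device
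used by Montanari \cite{Mon} for a different purpose. For a set $J$ of
positions, $X_J$ denotes $(X_i,\ i\in J)$.

\medskip
L e m m a \,2. {\it If $M=f_n(\bX)$ and $L(M)=o(n)$ as $n\to\infty$, then
$H(\bT|M,\bY)=o(n)$.}

{\sl Proof}. Let $\cS$ consist of all distributions $a(x)W(y|x)$, and let
$\Phi(s)$ be the entropy of $T$ under $s$. If
$a(x)W(y|x)=f(x)g(y)Q(x,y)$, then for $x$ in the support of $a$ the
function $\ell(x,y)$ is a function of $x$ plus a function of $y$. So this
support lies in one equivalence class, and $\Phi(s)=0$. Thus Lemma 1
applies.

Let $i\notin J$, and let $\omega$ consist of $M$, $X_J$ and all $Y_l$ with
$l\ne i$. Given $\omega$ and $X_i$, the letter $Y_i$ has law
$W(\cdot|X_i)$ under $H_0$ and $V(\cdot|X_i)$ under $H_1$. Apply Lemma 1
with $s=P_{X_iY_i|\omega}$ and $\mu=Q_{X_i|\omega}$, and average over
$\omega$:
\begin{equation}\label{step}
H(T_i|M,X_J,\bY)\le H(T_i|\omega)\le\eps+
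C_\eps\,\E\log\frac{P(X_i|M,X_J,\bY)}{Q(X_i|M,X_J,\bY)} .
\end{equation}

For $0\le j<n$, let $h_j$ be the mean of $H(T_i|M,X_J,\bY)$ over all
pairs $(J,i)$ with $|J|=j$ and $i\notin J$. Conditioning reduces entropy,
so $h_j$ does not increase with $j$. Sum \eqref{step} along an ordering
of the positions, with $J$ the set of predecessors of $i$. By the chain
rule the expectations on the right add up to $L(M)$. Averaging over all
orderings gives $\sum_jh_j\le n\eps+C_\eps L(M)$. As $\eps$ is arbitrary,
$\sum_jh_j=o(n)$.

Fix $\eta\in(0,1)$ and put $j=\lfloor\eta n\rfloor$. By monotonicity,
$h_j\le(j+1)^{-1}\sum_lh_l\to0$. For every $J$ of size $j$,
$$
H(\bT|M,\bY)\le j\log|\cX|+\sum_{i\notin J}H(T_i|M,X_J,\bY).
$$
Averaging over $J$, we get $H(\bT|M,\bY)\le\eta n\log|\cX|+o(n)$. Let
$\eta\to0$. $\qquad\Box$

\medskip
{\sl Proof of formula} \eqref{main}. Take any $k$ and $U$. The variables
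$U,\bX,\bY$ form a Markov chain, and $P_U=Q_U$. Therefore
$$
\begin{gathered}
I(U;\bX)=I(U;\bY)+I(U;\bT|\bY)+I(U;\bX|\bT,\bY),\\
L(U)=kD-I(U;\bY)-\E\log\frac{\nu(\bY)}{Q(\bY|U)} .
\end{gathered}
$$
Adding these equalities and the term $H(\bT|U,\bY)$, we obtain
\begin{equation}\label{ident}
\begin{split}
I(U;\bX)&+H(\bT|U,\bY)+L(U)\\
&=k\,[H(T|Y)+D]-\left\{\E\log\frac{\nu(\bY)}{Q(\bY|U)}
-I(U;\bX|\bT,\bY)\right\}.
\end{split}
\end{equation}
Proposition 1 now gives $\Rc\le H(T|Y)+D-\Gamma$.

Conversely, let $e(R)=D$. A diagonal choice gives schemes of rate $R$
with $\alpha_n\to0$ and $\beta_n\le2^{-nD+o(n)}$. By data processing,
\begin{equation}\label{dp}
D(P_{M\bY}\|Q_{M\bY})\ge(1-\alpha_n)\log\frac1{\beta_n}-1\ge nD-o(n).
\end{equation}
So $L(M)=o(n)$, and $H(\bT|M,\bY)=o(n)$ by Lemma 2. Then \eqref{ident}
with $k=n$ and $U=M$ gives
$$
Rn\ge I(M;\bX)\ge n\,[H(T|Y)+D-\Gamma]-o(n).\qquad\Box
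$$

\sect{\S\;4. Lower bounds for $\Rc$: two copies of the input}

We bound $\Gamma$ by comparing $\bX$ with a second block $\bX'$ that is
exchangeable with it. Somekh-Baruch \cite{SB} used conditionally
independent copies of the input to bound the mismatch capacity. For
smoothed pairs, Rahman and Wagner's side information \cite{RW} plays a
related role when $K$ factors through an intermediate variable. We need
no such factorization. Nonnegative definiteness takes its place, much as
in Lov\'asz's bound \cite{Lov}.

\medskip
P r o p o s i t i o n \,3. {\it Let $(P,Q)$ be the product of pairs
$(P_1,Q_1)$ and $(P_2,Q_2)$, either of which may have one-letter
alphabets. Suppose that $Q_1=Q'K$, where $Q'$ is a positive distribution
and $K$ is a smoothing kernel, and that $(P_2,Q_2)$ is reversed. Let
$I_2$ be the mutual information of $P_2$. Then}
\begin{equation}\label{prop3}
\Gamma(P,Q)\le D(P_1\|Q')+D(P_2\|Q_2)-I_2 .
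\end{equation}

{\sl Proof}. Fix $k$ and $U$. In this proof $\bX$ is the whole input
block, and $\bY$, $\bZ$ are the output blocks of the first and second
factors. Subscripts $1$ and $2$ mark the channels and marginals of the
factors. Since $K$ is stochastic, $Q'$ has input marginal $\pi_1$. Let
$V'$ be its channel, so that $V_1=V'K$. Each channel depends only on its
own component of the input.

1) {\it Construction of $\bX'$}. Put $N(\by,\by')=\nu_1(\by)K(\by,\by')$.
As a tensor power, this matrix is symmetric and nonnegative definite. Its
entries are nonnegative and its row sums are $\nu_1(\by)$. For a value
$u$ of $U$, let $p_u(\by)=P(\by|u)>0$. There is a positive function
$\psi_u$ such that
$$
\gamma_u(\by,\by')=N(\by,\by')\,\psi_u(\by)\psi_u(\by')
$$
is a distribution with both marginals equal to $p_u$ (see Appendix). Put
$\chi_u=\nu_1\psi_u/p_u$. Regard $N$ as a bilinear form. Then
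$N(1,1)=N(\psi_u,\psi_u)=1$, and the Cauchy--Schwarz inequality gives
$$
\sum_{\by}p_u(\by)\chi_u(\by)=N(\psi_u,1)\le1 .
$$
Hence, by Jensen's inequality,
\begin{equation}\label{chi}
\E\log\chi_U(\bY)\le0 .
\end{equation}

Let $(U,\bX,\bY,\bX',\bY',\bZ)$ have the law
$$
P(u)\,\gamma_u(\by,\by')\,P(\bx|u,\by)\,P(\bx'|u,\by')\,W_2(\bz|\bx).
$$
Then $(U,\bX,\bY,\bZ)$ has its law under $H_0$. The pairs $(\bX,\bY)$ and
$(\bX',\bY')$ are exchangeable given $U$. Given
$(U,\bY,\bZ)=(u,\by,\bz)$, the pair $(\bX',\bY')$ has the law
$$
r(\bx',\by')=\gamma_u(\by,\by')P(\bx'|u,\by')/p_u(\by).
$$

2) {\it A representation of the likelihood}. We have
$$
Q(\by,\bz|u)=\sum_{\bx',\by'}P(\bx'|u)\,V'(\by'|\bx')\,K(\by',\by)\,
V_2(\bz|\bx').
$$
Substitute here
$$
P(\bx'|u)=\frac{p_u(\by')P(\bx'|u,\by')}{W_1(\by'|\bx')},\qquad
K(\by',\by)=\frac{\gamma_u(\by,\by')}{\nu_1(\by')\psi_u(\by)\psi_u(\by')} .
$$
The result is
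$$
\frac{Q(\by,\bz|u)}{\nu_1(\by)\nu_2(\bz)}
=\sum_{\bx',\by'}r(\bx',\by')\,
\frac{1}{\chi_u(\by)\chi_u(\by')}\cdot
\frac{V'(\by'|\bx')}{W_1(\by'|\bx')}\cdot
\frac{V_2(\bz|\bx')}{\nu_2(\bz)} .
$$
Take logarithms, apply Jensen's inequality to the sum, and average. Since
$(U,\bX',\bY')$ has the same law as $(U,\bX,\bY)$, we get
\begin{equation}\label{jensen}
\E\log\frac{\nu_1(\bY)\nu_2(\bZ)}{Q(\bY,\bZ|U)}\le
2\,\E\log\chi_U(\bY)+kD(P_1\|Q')+\E\log\frac{\nu_2(\bZ)}{V_2(\bZ|\bX')} .
\end{equation}

3) {\it The reversed factor}. Given $(\bX,\bX')$, the block $\bZ$ has law
$W_2(\cdot|\bX)$. Let $X_{2,i}$ be the second component of the $i$th
input letter, and let $c_2$ be the function \eqref{defc} of the second
pair. Exchangeability of $\bX$ and $\bX'$ gives
$$
\E\log\frac{V_2(\bZ|\bX)}{V_2(\bZ|\bX')}
=\frac12\sum_{i=1}^k\E\,c_2(X_{2,i},X'_{2,i})\le0 .
$$
So the last term of \eqref{jensen} is at most
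$\E\log[\nu_2(\bZ)/V_2(\bZ|\bX)]=k\,[D(P_2\|Q_2)-I_2]$. The first term is
at most $0$ by \eqref{chi}. The mutual information subtracted in
\eqref{defG} is nonnegative, and \eqref{prop3} follows. $\qquad\Box$

\medskip
{\sl End of the proof of Theorem} 1. A constant $U$ gives $\Gamma\ge0$.
Proposition 3 with a trivial second factor gives $\Gamma\le D(P\|Q')$.
$\qquad\Box$

\medskip
{\sl Proof of Theorem} 2. Consider a product of one or more pairs
$(P_j,Q_j)$, each assigned to one of the three classes. By Proposition 2
and \eqref{single}, $\Rc$ is at most the sum of the values \eqref{table}.

For the converse, collect the reversed factors into the second pair of
Proposition 3. That pair is reversed, because the function $c$ of a
product is the sum of those of the factors. Collect the other factors
into the first pair. For a sharpened factor take $K_j=I$ and $Q'_j=Q_j$.
For a smoothed factor take its own kernel $K_j$ and $Q'_j=P_j$. A tensor
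product of smoothing kernels is a smoothing kernel. Writing
$D_j=D(P_j\|Q_j)$ and $I_j$ for the mutual information of $P_j$, we get
$$
\Gamma\le\sum_{\rm sharpened}D_j+\sum_{\rm reversed}(D_j-I_j).
$$
The statistic $T$ of the product is the tuple of the statistics of the
factors, so $H(T|Y)$ and $D$ are additive. Substitute the last bound into
\eqref{main}. A sharpened factor then contributes its $H(T|Y)$, and a
smoothed factor its $H(T|Y)+D$. A reversed factor contributes its
$H(T|Y)+I(X;Y)\ge H(T)$. This matches the upper bound. $\qquad\Box$

\sect{\S\;5. When the upper bounds are attained}

In both parts of Theorem 3 we apply Proposition 1 with a suitable $U$ on
long blocks. The use of long blocks to improve a single-letter rate is
familiar from mismatched decoding \cite{CN}.

\medskip
{\sl Proof of Theorem} 3. a) For a reversed pair use Theorem 2. Suppose
now that $c(x,x')>0$ for some $x,x'$. Let $k=2m$. Let $\bw$ consist of $m$
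letters $x$ followed by $m$ letters $x'$, and obtain $\bw'$ by exchanging
the two halves. Then $\pi(\bw)=\pi(\bw')$. Let $U$ reveal $\bX$, except
that it does not distinguish $\bw$ from $\bw'$. Then
$$
\begin{gathered}
I(U;\bX)=kH(X)-2\pi(\bw),\\
H(\bX|U,\bY)+L(U)=-\E\log Q(\bX|U,\bY)
=2\pi(\bw)\,\E\log\big(1+2^{-S_m}\big).
\end{gathered}
$$
Here $S_m$ has the law of $\log[V(\bY|\bw)/V(\bY|\bw')]$ given
$\bX=\bw$. It is a sum of $m$ independent, identically distributed,
bounded variables with mean $c(x,x')>0$. The event
$S_m\le mc(x,x')/2$ has exponentially small probability, and
$|S_m|=O(m)$. So the last expectation tends to $0$. For large $m$,
\eqref{ach} gives $\Rc<H(X)$.

b) By \eqref{main} we have $\Gamma=0$. Define operators
$A,B:L^2(\pi)\to L^2(\nu)$ by
$$
(Af)(y)=\sum_x\frac{P(x,y)}{\nu(y)}f(x),\qquad
(Bf)(y)=\sum_x\frac{Q(x,y)}{\nu(y)}f(x).
$$
They preserve constants and means. Restrict them to the subspaces
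$L_0^2(\pi)$ and $L_0^2(\nu)$ of functions with mean zero, and put
$F=A^*B$, $G=B^*B$.

Take a real $f\in L_0^2(\pi)^{\otimes k}$ and a small $\eps$. Let
$U=\pm1$ with probabilities $(1\pm\eps f(\bX))/2$. The law of $\bY$ given
$U$ is $\nu\,(1+\eps UA^{\otimes k}f)$ under $H_0$ and
$\nu\,(1+\eps UB^{\otimes k}f)$ under $H_1$. Therefore
$$
\E\ln\frac{\nu(\bY)}{Q(\bY|U)}=\frac{\eps^2}{2}
\Big[\langle f,G^{\otimes k}f\rangle
-2\langle f,F^{\otimes k}f\rangle\Big]+O(\eps^3).
$$
Since $\Gamma=0$, the bracket is not positive. Apply this to the real and
imaginary parts of $v^{\otimes k}$, where $v$ is a complex function with
mean zero. With $z=\langle v,Fv\rangle$ we obtain
\begin{equation}\label{powers}
2\,{\rm Re}\,z^k\ge\langle v,Gv\rangle^k\ge0,\qquad k=1,2,\ldots
\end{equation}
Suppose that $z\ne0$ has argument $\varphi$ with
$0<|\varphi|\le180^\circ$. The least $k$ with $k|\varphi|>90^\circ$ has
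$k|\varphi|\le180^\circ$, so ${\rm Re}\,z^k<0$. This contradicts
\eqref{powers}. Hence $z$ is real and nonnegative. Taking $k$th roots in
\eqref{powers} and letting $k\to\infty$ gives
$z\ge\langle v,Gv\rangle$. As $v$ is arbitrary, $F$ is self-adjoint and
$F\ge G\ge0$.

Let $F^+$ be the pseudo-inverse of $F$. Define an operator $K$ on
$L^2(\nu)$ as the identity on constants and as $BF^+B^*$ on
$L_0^2(\nu)$. It is self-adjoint and nonnegative definite, so its matrix
satisfies (K1). From $B^*B\le F$ we get $\|B(F^+)^{1/2}\|\le1$, so
$\|K\|\le1$. We also get $\ker F\subseteq\ker B$, and so
$KA=BF^+F=B$. The equality $KA=B$ holds on constants too. By the symmetry
of $\nu(y)K(y,y')$ it is the same as $Q=PK$.

If $|\cY|=2$, such a $K$ equals $\rho I+(1-\rho)K_0$ with
$\rho\in[0,1]$. This is a smoothing kernel, and Theorem 2 gives the
converse implication. $\qquad\Box$

{\it Remark} 3. The necessary condition in b) omits only (K2). If $K$
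satisfies (K1), then $\eps K+(1-\eps)K_0$ is a smoothing kernel for small
$\eps>0$. So the condition becomes sufficient once $Q$ is replaced by
$\eps Q+(1-\eps)\pi\nu$. On the other hand, it forces the matrix
$\sum_yP(x,y)Q(x',y)/\nu(y)$ to be symmetric. For a regular pair without
this symmetry, the upper bound in \eqref{known} is strict.

\sect{\S\;6. Dialogue for the binary symmetric channel}

We prove Theorem 4. Only the bound $\Rc^{\rm dial}\ge h(p_0)$ is needed,
since the rest follows from Corollary 2. We condition on the past of one
block and the future of the other, as is usual for interactive protocols
(see, for example, \cite{Tya}).

{\bf 1. Reduction to an entropy inequality}.
Suppose that dialogues of rate $R$ attain the exponent $D$. Append the
decision to the transcript and call the result $\Pi$. As in \eqref{dp},
we can choose the dialogues so that
$$
L:=\E\log\frac{P(\bX,\bY|\Pi)}{Q(\bX,\bY|\Pi)}=nD-D(P_\Pi\|Q_\Pi)=o(n).
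$$
Each message is determined by the earlier ones and one of the two blocks.
So the chain rule gives $H(\Pi)\ge H(\Pi|\bX)+H(\Pi|\bY)$. Since $\Pi$ is
a function of $(\bX,\bY)$, it follows that
$$
Rn+1\ge2nh(p_0)-\Sigma,\qquad\Sigma:=H(\bX|\bY,\Pi)+H(\bY|\bX,\Pi).
$$
It remains to prove that $\Sigma\le nh(p_0)+o(n)$.

{\bf 2. One position}.
Let $\cS$ be the set of distributions $s$ on $\{0,1\}^2$ with
$s_{00}s_{11}p_0^2=s_{01}s_{10}(1-p_0)^2$. Put
$$
\Phi(s)=H_s(X|Y)+H_s(Y|X)-H_s(X\oplus Y).
$$
If $s\in\cS$ has the form $f(x)g(y)Q(x,y)$, it also satisfies the
defining relation with $p_1$ in place of $p_0$. Then
$s_{00}s_{11}=s_{01}s_{10}=0$. So the support of $s$ lies in one row or
one column, and $\Phi(s)=0$. Thus Lemma 1 applies.

For sets $S,J$ of positions and a position $i$, let $\Delta(i,S,J)\ge0$
be the conditional divergence between the laws of $(X_i,Y_i)$ under $H_0$
and $H_1$, given $(\Pi,X_S,Y_{S^c},X_J,Y_J)$. For $i\notin S$ put
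$$
\omega=(\Pi,X_S,Y_{S^c\setminus\{i\}},X_J,Y_J).
$$
We claim that
\begin{equation}\label{onepos}
H(X_i|Y_i,\omega)+H(Y_i|X_i,\omega)\le h(p_0)+\eps+C_\eps\Delta(i,S,J).
\end{equation}
If $i\in J$, the left-hand side is zero. Let $i\notin J$. Each value of
$\Pi$ corresponds to a product set of pairs $(\bx,\by)$. Also, $\omega$
contains at least one letter from every position other than $i$. So the
sum over the hidden letters splits into a function of $x_i$ times a
function of $y_i$. Given $\omega$, the law of $(X_i,Y_i)$ therefore has
the form $f(x)g(y)P(x,y)$ under $H_0$ and $f'(x)g'(y)Q(x,y)$ under $H_1$.
The first of these laws lies in $\cS$. Under the second, $X_i$ given
$Y_i$ has law $V_\mu$ with $\mu$ proportional to $f'$. Apply Lemma 1,
average over $\omega$, and use $H(X_i\oplus Y_i|\omega)\le h(p_0)$. This
proves \eqref{onepos}.

{\bf 3. Summation over positions}.
Fix $\eta\in(0,1/2)$ and put $m=\lceil\eta n\rceil$. Let $i_1,\ldots,i_m$
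be independent uniform positions, and let $J_j=\{i_1,\ldots,i_j\}$. For
every $S$, the chain rule for divergence gives
$$
\sum_{j=0}^{m-1}\Delta(i_{j+1},S,J_j)\le L .
$$
Let $J=J_j$, where $j$ is uniform on $\{0,\ldots,m-1\}$. Then for every
$S$ the mean of $\sum_{i=1}^n\Delta(i,S,J)$ over $J$ is at most $nL/m$.

Order the positions at random, independently of $J$. Let $i(l)$ be the
$l$th position, $S(l)$ the set of its predecessors, and $\omega(l)$ the
corresponding variable $\omega$. Given $S(l)$, the position $i(l)$ is
uniform on the $n-l+1$ remaining positions. So for $l\le n-m$ the mean of
$\Delta(i(l),S(l),J)$ is at most $nL/m^2=o(1)$.

Revealing $X_J$ or $Y_J$ lowers an entropy by at most $m$. Expand
$H(\bX|\bY,\Pi,X_J)$ by the chain rule in the chosen order, and
$H(\bY|\bX,\Pi,Y_J)$ in the opposite order. Dropping some of the
conditioning, we get
$$
\Sigma\le2m+\sum_{l=1}^n\Big[H\big(X_{i(l)}\,|\,Y_{i(l)},\omega(l)\big)
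+H\big(Y_{i(l)}\,|\,X_{i(l)},\omega(l)\big)\Big].
$$
Bound each of the last $m$ terms by $2$, and the others by
\eqref{onepos}. Averaging over the order and $J$ gives
$\Sigma\le4m+n\,[h(p_0)+\eps+o(1)]$. Let $\eps\to0$ and $\eta\to0$.
$\qquad\Box$

\bigskip
\hfill{\large\sl APPENDIX}

\medskip
{\bf 1}. E q u a l \ m a r g i n a l s. Let $Q$ have arbitrary marginals,
and put $\kappa=\E\log(\bar Q/Q)=D(P\|Q)-D(P\|\bar Q)$. At the cost of one
bit, any scheme can be made to reject $H_0$ unless the types of $\bX$ and
$\bY$ are within $n^{-1/3}$ of the marginals of $P$. This adds $o(1)$ to
$\alpha_n$ and does not increase $\beta_n$. Since
$\bar Q/Q=a(x)b(y)$, on the new acceptance set
$\bar Q(\bx,\by)/Q(\bx,\by)=2^{n\kappa+o(n)}$. So the exponents of the
new scheme against $Q$ and against $\bar Q$ differ by $\kappa$, just as
the two divergences do. Hence $\Rc(P,Q)=\Rc(P,\bar Q)$.

{\bf 2}. T h e \ f u n c t i o n \ $\psi_u$. This is the symmetric form of
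Sinkhorn's scaling. The matrix $N$ is nonnegative definite and has no
zero row, so its diagonal is positive. Its entries are nonnegative.
Therefore the function
$$
\frac12\sum_{\by,\by'}N(\by,\by')\psi(\by)\psi(\by')
-\sum_{\by}p_u(\by)\ln\psi(\by),\qquad\psi>0,
$$
tends to $+\infty$ when some coordinate of $\psi$ tends to $0$ or to
$\infty$. So it has a minimum point $\psi_u$. At that point
$\psi_u(\by)\sum_{\by'}N(\by,\by')\psi_u(\by')=p_u(\by)$ for all $\by$,
as required.

{\bf 3}. C o r o l l a r y \ 1. Replace $Q$ by $\bar Q$, which does not
change $\theta_Q$. The positive distributions with marginals $\pi,\nu$
form an interval. On it $\theta$ is strictly monotone and vanishes at
$\pi\nu$. If $\theta_P=\theta_Q$, then $\bar Q=P$ and $\Rc=0$. Otherwise
the pair is regular, and there are three cases.

If $\lambda=\theta_Q/\theta_P>1$, then $\log\bar Q-\lambda\log P$ is a
function of $x$ plus a function of $y$, so the pair is sharpened. If
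$0<\theta_Q/\theta_P<1$, then $\bar Q=\rho P+(1-\rho)\pi\nu$ with
$0<\rho<1$, so the pair is smoothed with $K=\rho I+(1-\rho)K_0$. Finally,
$c(0,1)=[W(0|0)-W(0|1)]\,\theta_Q$ has the sign of $\theta_P\theta_Q$. So
the pair is reversed when $\theta_P\theta_Q\le0$. Apply Theorem 2.

{\bf 4}. C o r o l l a r y \ 2. Here $W=\rho_0I+(1-\rho_0)K_0$ and
$V=\rho_1I+(1-\rho_1)K_0$. Up to additive constants, $\log W$ and
$\log V$ are the indicator of $\{x=y\}$ multiplied by $b_0$ and $b_1$,
where $b_j=\log[(q-1)(1-p_j)/p_j]$. The number $b_j$ is a strictly
increasing function of $\rho_j$ that vanishes at $\rho_j=0$. Since
$b_0\ne b_1$, the pair is regular.

If $\rho_1/\rho_0>1$, the pair is sharpened with $\lambda=b_1/b_0$. If
$\rho=\rho_1/\rho_0\in(0,1)$, it is smoothed with
$K=\rho I+(1-\rho)K_0$. For $x\ne x'$ we have $c(x,x')=2\rho_0b_1$, so the
pair is reversed when $\rho_0\rho_1\le0$. Apply Theorem 2 with
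$H(X|Y)=h(p_0)+p_0\log(q-1)$ and $D=D(p_0\|p_1)$.

\end{document}
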